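# Transition Windows of Monotone Chain Rules in Two-User Polar Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar codes reach the dominant face of a multiple access channel by interleaving the decoding of two senders along a monotone chain rule. Some bits of the first sender are then useless when decoded early and reliable when decoded late. We ask how many bits of the second sender this transition takes. For two-user classical-quantum channels with uniform binary inputs, we show that, as the blocklength $N$ grows, these bits become matched one-to-one with bits of the second sender. At reliability threshold $2^{-N^\beta}$, with $0<\beta<1/2$, all but $o(N)$ of the transitions take either a single bit or between $N^{2\beta-o(1)}$ and $N^{1-\gamma_0(1-2\beta)+o(1)}$ bits, where $\gamma_0>0$ is universal. For erasure channels, which reveal a random linear function of the two inputs, we find the exponent of the gradual transitions exactly. Their length is $N^{1-(2\ln2-1)(1-2\beta)+o(1)}$, and it is $N^{2-2\ln 2+o(1)}$ at inverse-polynomial thresholds. For these channels the gradual part of the matching, whenever present, has dimension $\log_2 e$. The same exponents hold for at least $N/4-o(N)$ bits of a qubit channel with non-commuting outputs.

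## I. Introduction

A receiver who listens to two senders has a freedom that is absent from point-to-point communication: it can choose whom to decode next. Whatever it has learned from one sender helps it to understand the other, and so the decoding order determines how the available rate is shared.

Polar codes [1], which extend to classical-quantum channels [2], make this sharing visible bit by bit. The first constructions for the multiple access channel (MAC) polarized the two senders jointly and decoded them at the same pace [3], [4]. This attains the sum rate, but it can lose part of the dominant face of the rate region [5]. Arıkan's monotone chain rules [6] recover the whole face by allowing any interleaving, or *path*, that respects each sender's own order (see also [7], [8]).

Hirche, Morgan and Wilde [9] carried this method to the classical-quantum MAC (cq-MAC), and from there to compound and interference channels. Their approximation argument rests on the fact that neighboring paths differ in rate by at most $1/N$. They work with a one-parameter family of paths and remark that more general paths may be of interest. Classical decoders for general paths have since been developed [10].

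These results control the rate of a path, but they do not describe what happens to an individual bit when the path is changed. Consider a bit of the first sender that is useless if decoded before the second sender, and reliable if decoded after. As we postpone it, which bits of the second sender make it reliable, and how many of them does it take? We call the range of positions in which the bit is neither useless nor reliable its *transition window*. To our knowledge this window has not been studied before.

In this article we first treat arbitrary two-user cq-MACs with uniform binary inputs. In the limit, each path-dependent bit has a unique partner among the bits of the other sender, and it is reliable exactly when the partner is decoded first. The pairs are of two kinds. In a *locked* pair the partner alone causes the whole transition. In a *free* pair it only marks the location of a window whose length diverges.

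We then solve the problem exactly for erasure MACs, a class that contains the binary adder channel and the binary fading MAC. At inverse-polynomial thresholds, the window of a typical free bit has length
$$N^{2-2\ln2+o(1)},\qquad 2-2\ln 2\approx0.614 .$$
Exchanging such a bit with its partner moves only $N^{1-\log_2e+o(1)}$ bits between the senders, where the bound of [9] allows a full bit. Neither exponent depends on the parameters of the erasure MAC. For a general cq-MAC we obtain bounds on the window, but neither its exact exponent nor the proportion of free bits.

The closest earlier work concerns bits with equal indices, or a single sender. Pairs with equal indices are known to polarize to extremal MACs [3], [4]. Nasser and Telatar traced the loss in the rate region to a conditional mutual information between bits with unequal indices [5], and they analyzed the equal-index recursion for erasure MACs [11]. For a single erasure channel we use the threshold points and the exponent $\ln2-\frac12$ of Hassani, Alishahi and Urbanke [12] (see also [13]). Our decoupling argument extends the decay of erasure correlations found by Bastani Parizi and Telatar [14] to two senders that interact.

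Section II fixes notation and collects the single-sender estimates. Section III constructs the matching, and Section IV bounds the windows for the cq-MAC. The erasure MAC is solved in Section V, and the solution is applied to a quantum example in Section VI. Section VII lists some open questions.

## II. Preliminaries

### A. Notation and definitions

Throughout, $N=2^n$, the symbol $\log$ denotes the binary logarithm, and quantum systems are finite-dimensional. All channel inputs are independent uniform bits.

Let $\Omega=\{0,1\}^{\mathbb N}$ carry the uniform measure $P$. For $s\in\Omega$ we write $s^n=s_1\cdots s_n$ and $s_k^n=s_k\cdots s_n$. The set of sequences that begin with a word $\sigma$ is $[\sigma]$. A word of length $n$ labels the index
$$\iota(s^n)=1+\sum_{k=1}^n s_k2^{n-k}\in\{1,\dots,N\}.$$
A property that depends on $n$ holds *for most* $s\in E$ if the measure of the set of $s\in E$ where it fails tends to zero.

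For a single-sender channel $Q:x\to\rho_x$, let $I(Q)$ be the symmetric Holevo information, and put
$$H(Q)=1-I(Q),\qquad Z(Q)=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1,\qquad T(Q)=\tfrac12\|\rho_0-\rho_1\|_1 .$$
We have $\log\frac{2}{1+Z}\le I\le\sqrt{1-Z^2}$ by [2, Prop. 1]. Together with Pinsker's inequality $I\ge T^2/(2\ln2)$ and the Fuchs–van de Graaf inequality $1-Z\le T$, this gives
$$Z^2/2\le H\le 2Z,\qquad T^2/2\le I\le\sqrt{2T}. \tag{1}$$

### B. Polarization for classical-quantum channels

Write $Q^0$ and $Q^1$ for the worse and the better channel after one polarization step. Applying the steps of a word $\sigma$ from left to right gives the split channel $Q^\sigma$ with index $\iota(\sigma)$. One has
$$\begin{aligned}Z(Q^1)&=Z(Q)^2,& Z(Q)&\le Z(Q^0)\le2Z(Q),\\ T(Q^0)&=T(Q)^2,& T(Q)&\le T(Q^1)\le 2T(Q).\end{aligned}\tag{2}$$
The first line is from [2, Prop. 9]. In the second line, the equality holds because the outputs of $Q^0$ differ by $\frac12(\rho_0-\rho_1)^{\otimes2}$. The inequalities follow from data processing and the triangle inequality.

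The sequence $I(Q^{s^n})$ is a martingale. It converges to $1$ with probability $I(Q)$ and to $0$ otherwise [2]. We need two estimates that are uniform in $Q$. The first adapts the classical arguments of [15], [16].

**Lemma 1.** *Let $\nu$ denote the number of ones in $s^r$.*

*(a) For every $\epsilon>0$ there is an $\eta>0$ with the following property. If $H(Q)\le\eta$, then outside a set of $s$ of measure $\epsilon$ we have $H(Q^{s^r})\le2^{-2^\nu}$ for all $r$.*

*(b) For every $\eta>0$ there is a $C$ such that $H(Q)\ge\eta$ implies $H(Q^{s^r})\ge2^{-C2^\nu}$ for all $s$ and $r$.*

*Both statements also hold with $I$ in place of $H$, if $\nu$ counts zeros.*

*Proof.* Let $\xi_m$ be the number of zeros of $s$ that are preceded by exactly $m$ ones. The sum $\Xi=\sum_{m\ge0}2^{-m}\xi_m$ has mean $2$, so $\Xi\le2/\epsilon$ outside a set of measure $\epsilon$. By (2),
$$-\log Z(Q^{s^r})\ge2^\nu\bigl(-\log Z(Q)-\Xi\bigr).$$
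By (1), we can choose $\eta$ so small that $-\log Z(Q)\ge2/\epsilon+3$. Applying (1) again gives (a). Part (b) follows from (1) and $Z(Q^{s^r})\ge Z(Q)^{2^\nu}$. For the statements about $I$, replace $Z$ by $T$ and exchange the two digits. ∎

Apply (a) from the first time at which $H$, or $I$, falls below $\eta$, and use the strong law of large numbers. It follows that for almost every $s$ and every $\beta<1/2$,
$$I(Q^{s^n})\text{ is within }2^{-N^\beta}\text{ of its limit for all large }n. \tag{3}$$

The second estimate uses the potential-function method of [17], [18]. Put $\psi(h)=\sqrt{h(1-h)}$.

**Lemma 2.** *There is a universal $\alpha\in(0,1)$ such that $\mathbb E\,\psi(I(Q^{s^r}))\le2^{-\alpha r}$ for all $Q$ and $r$.*

*Proof.* Let $h$ be the smaller of $H(Q)$ and $I(Q)$, and let $h'$ be the same quantity, $H$ or $I$, after five random steps. Then $\mathbb Eh'=h$, and we may assume $h>0$.

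If $h=I(Q)$, then $T^2\le\min\{2h,3/4\}$, so five zeros give $h'\le\sqrt2\,T^{16}\le h/2$. If $h=H(Q)$, then $Z^2\le\min\{2h,3/4\}$, so five ones give $h'\le2Z^{32}\le h/2$. In either case $h'\le h/2$ with probability at least $1/32$.

At the point $h'$, the tangent to $\psi$ at $h$ exceeds $\psi$ by
$$\frac{\bigl(\sqrt{h(1-h')}-\sqrt{h'(1-h)}\bigr)^2}{2\psi(h)} .$$
This is at least $\psi(h)/25$ when $h'\le h/2$. Hence $\mathbb E\psi(h')\le(1-\frac1{800})\psi(h)$. Iterating, and using concavity for any remaining steps, gives the bound $\frac12(1-\frac1{800})^{\lfloor r/5\rfloor}$. ∎

### C. Monotone chain rules and transition windows

Let $W:(x,y)\to\rho^B_{x,y}$ be a two-user binary-input cq-MAC. The senders encode as $X^N=U^NG_N$ and $Y^N=V^NG_N$, where $G_N$ is the polar transform of [1]. A path is an ordering of the $2N$ bits that preserves the order within $U^N$ and within $V^N$.

If a path places $U_i$ after exactly $j$ bits of the second sender, the split channel of $U_i$ has Holevo information
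$$g_N(i,j)=I(U_i;B^N|U^{i-1}V^j),\qquad0\le j\le N .$$
This is nondecreasing in $j$, because
$$J_N(i,j):=g_N(i,j)-g_N(i,j-1)=I(U_i;V_j|B^NU^{i-1}V^{j-1})\ge0 .$$
Suppose two paths differ only by an exchange of the adjacent bits $U_i$ and $V_j$. Their distance in the sense of [9], that is, the difference between their rates for either sender, is then $J_N(i,j)/N$.

We fix thresholds $\delta_N=2^{-\Lambda_N}$ such that
$$\Lambda_N\to\infty\quad\text{and}\quad\Lambda_N\le N^\beta\ \text{ for some fixed }\beta<\tfrac12\text{ and all large }N. \tag{4}$$
An index $i$ is *switching* if $g_N(i,0)\le\delta_N$ and $g_N(i,N)\ge1-\delta_N$. The length of its transition window is
$$L_N(i)=\bigl|\{j:\delta_N<g_N(i,j)<1-\delta_N\}\bigr| .$$
For a switching index, $L_N(i)=0$ means that a single bit $V_j$ causes the whole transition. We abbreviate $L_N(s)=L_N(\iota(s^n))$.

For words $\sigma,\tau$ of length $n$, with $i=\iota(\sigma)$ and $j=\iota(\tau)$, define the *cell*
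$$W^{\sigma,\tau}:(U_i,V_j)\to B^NU^{i-1}V^{j-1}.$$
This is again a cq-MAC. For any cq-MAC we write $W_\downarrow:X\to B$ and $W_\uparrow:X\to BY$, and we put
$$J(W)=I(W_\uparrow)-I(W_\downarrow)=I(X;Y|B).$$
Thus $J(W)$ is the width of the dominant face, and $J(W^{\sigma,\tau})=J_N(i,j)$.

The transform of length $2^n$ consists of $2^{n-k}$ independent transforms of length $2^k$, followed by a transform of the copies of each resulting bit. This is the structure behind path scaling [6], [9]. It shows that $(W^{\sigma,\tau})^{\sigma',\tau'}$ equals $W^{\sigma\sigma',\tau\tau'}$, up to a relabeling of the output. For $s,t\in\Omega$ and $k\le n$, it also gives
$$\begin{aligned}g^\downarrow_{n,k}(s,t)&:=g_N\bigl(\iota(s^n),(\iota(t^k)-1)2^{n-k}\bigr)=I\bigl((W^{s^k,t^k}_\downarrow)^{s_{k+1}^n}\bigr),\\ g^\uparrow_{n,k}(s,t)&:=g_N\bigl(\iota(s^n),\iota(t^k)2^{n-k}\bigr)=I\bigl((W^{s^k,t^k}_\uparrow)^{s_{k+1}^n}\bigr).\end{aligned}\tag{5}$$
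We set $m_{n,k}=g^\uparrow_{n,k}-g^\downarrow_{n,k}$. This is what the bit labeled $s^n$ gains from the block of $2^{n-k}$ bits labeled $t^k$.

## III. The matching for the two-user cq-MAC

### A. Path scaling and the limiting measure

The chain rule gives $\sum_{i,j}J_N(i,j)=I(U^N;V^N|B^N)=NJ(W)$. Applying this to each cell with $N=2$ shows that
$$\mu([\sigma]\times[\tau])=2^{-n}J(W^{\sigma,\tau}),\qquad|\sigma|=|\tau|=n,$$
consistently defines a measure on $\Omega\times\Omega$ of total mass $J(W)$. Its restriction to $[\sigma]\times[\tau]$ is $2^{-n}$ times the measure associated with $W^{\sigma,\tau}$. Moreover,
$$\mu([s^n]\times[t^k])=2^{-n}m_{n,k}(s,t). \tag{6}$$

We first show that $\mu$ is carried by the graph of a bijection.

**Theorem 3.** *For every two-user binary-input cq-MAC there are sets $A,A'\subset\Omega$ of measure $J(W)$ and a measure-preserving bijection $\phi:A\to A'$, defined up to null sets, with the following properties.*

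*(a) The measure $\mu$ is the image of $P|_A$ under $s\mapsto(s,\phi(s))$.*

*(b) For almost every $s\in A$ and every fixed $k$, we have $g^\downarrow_{n,k}(s,\phi(s))\to0$ and $g^\uparrow_{n,k}(s,\phi(s))\to1$.*

*(c) For almost every $s\notin A$, the values $g_N(\iota(s^n),j)$ converge, uniformly in $j$, to $0$ or to $1$.*

*Proof.* Let $y\in[0,1]$ be a dyadic rational. By (5) and single-sender polarization, $g_N(\iota(s^n),yN)$ converges for almost every $s$ to a limit $g(s,y)\in\{0,1\}$. This limit is nondecreasing in $y$. Put
$$A=\{s:g(s,0)=0,\ g(s,1)=1\}.$$
Then (c) follows from monotonicity in $j$.

For $s\in A$ and each $k$, the function $g(s,\cdot)$ jumps across exactly one dyadic interval of length $2^{-k}$. These intervals are nested, so their labels are the prefixes of a sequence $\phi(s)$. This gives (b).

For words of length $k$, equation (6) expresses $\mu([\sigma]\times[\tau])$ as the integral of $m_{n,k}$ over $s\in[\sigma]$, with $t^k=\tau$. Letting $n\to\infty$ gives
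$$\mu([\sigma]\times[\tau])=P\{s\in A\cap[\sigma]:\phi(s)\in[\tau]\},$$
which is (a).

The definition of $\mu$ is symmetric in the senders. Hence $\mu$ is also the image of some $P|_{A'}$ under a map $t\mapsto(\phi'(t),t)$. It follows that $\phi$ carries $P|_A$ to $P|_{A'}$, and that $\phi'$ is its inverse almost everywhere. ∎

The theorem describes the codes of all scaled paths at once. Outside $A$ and $A'$ the path is irrelevant. In each pair $(s,\phi(s))$, the bit decoded first is frozen and the other carries information. Consequently, the fraction of a sender's indices on which two scaled paths disagree tends to the $\mu$-measure of the region between the paths.

The two alternating paths $U_1V_1U_2V_2\cdots$ and $V_1U_1V_2U_2\cdots$ are at distance $\frac1N\sum_iJ_N(i,i)$. This decreases to $P\{s\in A:\phi(s)=s\}$. The fixed points of $\phi$ therefore account for exactly the part of the dominant face that joint polarization retains.

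From now on, for $s\in A$, the quantities $g^\downarrow_{n,k}$, $g^\uparrow_{n,k}$ and $m_{n,k}$ are evaluated at $t=\phi(s)$ unless stated otherwise. For fixed $s^n$, the gains of all blocks with $g^\uparrow_{n,k}\le\eta$ add up to at most $\eta$, and the same holds at the other end. By (6),
$$P\{s\in A:g^\uparrow_{n,k}\le\eta\}\le\eta,\qquad P\{s\in A:g^\downarrow_{n,k}\ge1-\eta\}\le\eta. \tag{7}$$

### B. Locked and free pairs

Call $s\in A$ *locked* if $s$ and $\phi(s)$ differ in only finitely many digits, and *free* otherwise. Denote the two sets by $A_{\rm lock}$ and $A_{\rm free}$. We will see that this distinction decides the behavior of $m_{n,n}$, the amount that a bit gains from its partner alone.

**Lemma 4.** *There is a set $E\subset A$ with*
$$P(E)\ge H(XY|B)-2H(X\oplus Y|B)$$
*on which $\phi(s)=s$ and, for every $\beta<1/2$, $m_{n,n}\ge1-2^{-N^\beta}$ for all large $n$. If $J(W)\ge0.999$, then $P(E)\ge1/2$.*

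*Proof.* Consider the channels $Q_1:X\oplus Y\to B$ and $Q_2:X\to(B,X\oplus Y)$. They satisfy $H(Q_1)+H(Q_2)=H(XY|B)$. Let $E$ be the set on which $H(Q_1^{s^n})\to0$ and $H(Q_2^{s^n})\to1$. Its measure is at least $H(Q_2)-H(Q_1)$, which is the stated bound.

Put $R^N=U^N\oplus V^N$ and $i=\iota(s^n)$. Data processing gives
$$\begin{aligned}1-g_N(i,i)&\le H(R_i|B^NR^{i-1})=H(Q_1^{s^n}),\\1-g_N(i,i-1)&\ge H(U_i|B^NR^NU^{i-1})=H(Q_2^{s^n}).\end{aligned}$$
By (3), $m_{n,n}(s,s)$ tends to $1$ at the claimed speed almost everywhere on $E$. Since $m_{n,k}(s,s)\ge m_{n,n}(s,s)$, such an $s$ lies in $A$ and has $\phi(s)=s$. We discard the exceptional null set.

Now let $J(W)\ge1-\epsilon$ with $\epsilon=10^{-3}$. Then $H(XY|B)\ge1-\epsilon$, while $H(X|BY)$ and $H(Y|BX)$ are at most $\epsilon$. The square root of the fidelity is subadditive in each argument, because $\operatorname{Tr}\sqrt{\cdot}$ is subadditive on positive operators. Therefore
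$$Z(Q_1)\le Z(X\to BY)+Z(Y\to BX)\le2\sqrt{2\epsilon}.$$
By (1), we obtain $P(E)\ge1-\epsilon-8\sqrt{2\epsilon}>1/2$. ∎

**Proposition 5.** *For almost every locked $s$ and every $\beta<1/2$, we have $m_{n,n}\ge1-2^{-N^\beta}$ for all large $n$. For almost every free $s$, we have $m_{n,n}<0.999$ for all large $n$.*

*Proof.* Let $\mathcal L$ be the set of pairs $(s,t)$ whose digits eventually agree and for which $m_{n,n}(s,t)$ satisfies the first conclusion for every $\beta<1/2$. Lemma 4, applied to a cell with $J\ge0.999$, shows that $\mathcal L$ contains at least half of the $\mu$-mass of that cell. The fixed shift in $n$ is harmless, since $\beta$ is arbitrary.

By martingale convergence, the proportion of $\mathcal L$ in $[s^n]\times[t^n]$ tends $\mu$-almost everywhere to the indicator of $\mathcal L$. Hence almost every pair with $m_{n,n}\ge0.999$ infinitely often belongs to $\mathcal L$. This proves the second statement.

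The locked set is a countable union of sets
$$F=\{\sigma s'\in A:\phi(\sigma s')=\tau s'\},\qquad|\sigma|=|\tau| .$$
For $s\in F$ and $n\ge|\sigma|$, Theorem 3(a) gives $m_{n,n}\ge2^nP(F\cap[s^n])$. The right side tends to $1$ almost everywhere on $F$. Thus almost every locked pair belongs to $\mathcal L$. ∎

## IV. Transition windows for the cq-MAC

The length of a window depends on how many digits of $\phi(s)$ can be read off from the first $l$ digits of $s$. If this number is about $\gamma l$, the window has length about
$$M_N(\gamma)=N^{1-\gamma}\Lambda_N^{2\gamma}.$$
The next proposition makes this precise.

**Proposition 6.** *Assume (4), and let $E\subset A$, $0<\gamma\le1$ and $\epsilon>0$.*

*(a) If $m_{l,\lfloor\gamma l\rfloor}\to1$ in measure on $E$, then $L_N(s)\le M_N(\gamma)^{1+\epsilon}$ for most $s\in E$.*

*(b) If there is an $\eta>0$ such that $m_{l,\lfloor\gamma l\rfloor}\le1-\eta$ for most $s\in E$, then $L_N(s)\ge M_N(\gamma)^{1-\epsilon}$ for most $s\in E$.*

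*Proof.* We may assume $\epsilon<1$ and $(2+\epsilon)\beta<1$. In each part we choose $r$ and put $l=n-r$ and $k=\lfloor\gamma l\rfloor$. By (4), both $r$ and $l$ tend to infinity.

(a) Take $r=\lceil(2+\epsilon)\log\Lambda_N\rceil$. Fix $\epsilon'>0$, and let $\eta<1/2$ be the corresponding constant of Lemma 1(a). For most $s\in E$, some block $t^k$ has $m_{l,k}(s,t)\ge1-\eta$. Such a block is unique, and so it is determined by $s^l$.

The two channels in (5) at the ends of this block have, at level $l$, $I\le\eta$ and $H\le\eta$ respectively. With probability tending to one, $s_{l+1}^n$ contains at least $\log\Lambda_N$ digits of each kind. By Lemma 1(a), all but a fraction $2\epsilon'+o(1)$ of the extensions of $s^l$ therefore satisfy
$$g^\downarrow_{n,k}(s,t)\le\delta_N,\qquad g^\uparrow_{n,k}(s,t)\ge1-\delta_N .$$
For these extensions the window lies inside the block, so $L_N\le2^{n-k}\le4M_N(\gamma)^{1+\epsilon/2}$. Since $\epsilon'$ is arbitrary and $M_N(\gamma)\to\infty$, the claim follows.

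(b) Take $r=\lfloor(2-\epsilon)\log\Lambda_N\rfloor$. For most $s\in E$, either $g^\downarrow_{l,k}\ge\eta/2$ or $1-g^\uparrow_{l,k}\ge\eta/2$. Also, for most $s$, the word $s_{l+1}^n$ contains at most $(1-\epsilon/4)\log\Lambda_N$ digits of each kind. Lemma 1(b) then shows, for large $N$, that
$$g^\downarrow_{n,k}>\delta_N\quad\text{or}\quad g^\uparrow_{n,k}<1-\delta_N. \tag{8}$$

Let $i=\iota(s^n)$ and $j=\iota(\phi(s)^n)$, and let $j_0<j\le j_1$ be the two ends of the block in (5). By (7) with $k=n$, we have $g_N(i,j)>\delta_N$ and $g_N(i,j-1)<1-\delta_N$ outside a set of measure $2\delta_N$. Combined with (8), this shows that the window contains all of $j_0,\dots,j-1$ or all of $j,\dots,j_1$.

Because $\phi$ preserves measure, both lists have at least $2^{n-k}/(n-k)$ elements outside a set of measure $2/(n-k)$. Finally, $n-k\ge(1-\epsilon/2)\log M_N(\gamma)-1$, which gives the claim. ∎

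We can now state the dichotomy for general channels.

**Theorem 7.** *There is a universal $\gamma_0>0$ such that the following holds for every two-user binary-input cq-MAC, all thresholds satisfying (4), and every $\epsilon>0$. The number of switching indices is $NJ(W)+o(N)$. Of these, $NP(A_{\rm lock})+o(N)$ have $L_N(i)=0$, and $NP(A_{\rm free})+o(N)$ satisfy*
$$\Lambda_N^{2-\epsilon}\le L_N(i)\le M_N(\gamma_0)^{1+\epsilon}.$$

*Proof.* By (3) and Theorem 3, the indicator that $\iota(s^n)$ is switching converges almost everywhere to the indicator of $A$. It therefore suffices to prove the two assertions for most locked $s$ and for most free $s$, respectively.

For almost every locked $s$, Proposition 5 gives $m_{n,n}\ge1-\delta_N$ for large $n$, and hence $L_N(s)=0$. For free $s$, the lower bound follows from Propositions 5 and 6(b) with $\gamma=1$.

For the upper bound, let $\gamma_0=\alpha/2$ and $k=\lfloor\gamma_0l\rfloor$. By (5) and Lemma 2,
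$$\mathbb E\sum_{j=0}^{2^k}\psi\bigl(g_{2^l}(\iota(s^l),j2^{l-k})\bigr)\le(2^k+1)\,2^{-\alpha(l-k)}\to0 .$$
Thus, for every $\eta>0$ and most $s\in A$, both $g^\downarrow_{l,k}$ and $g^\uparrow_{l,k}$ lie within $\eta$ of $\{0,1\}$. By (7), $m_{l,k}\ge1-2\eta$ outside a set of measure $2\eta+o(1)$. Proposition 6(a) completes the proof. ∎

For $\delta_N=2^{-N^\beta}$ with $0<\beta<1/2$, a typical free window thus has length between $N^{2\beta-o(1)}$ and $N^{1-\gamma_0(1-2\beta)+o(1)}$.

## V. The erasure MAC

An *erasure MAC* is described by a probability vector $w=(a,b,c,d,q)$. Independently of the inputs, it reveals both $X$ and $Y$ with probability $a$, only $X$ with probability $b$, only $Y$ with probability $c$, nothing with probability $d$, and only $X\oplus Y$ with probability $q$. The receiver knows which case occurred. These are the binary two-user combinations of linear channels in [11].

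Here $W_\downarrow$ and $W_\uparrow$ are erasure channels with capacities $a+b$ and $a+b+q$, so $J(W)=q$. We assume that $W$ has $q>0$.

### A. The recursion for cells

Each output specifies the input pair up to a subspace $K\subset\mathbb F_2^2$. If two channel uses give $K_1$ and $K_2$, the input pair of a one-step cell is specified up to
$$\begin{aligned}&K_1+K_2&&\text{for }W^{0,0},\\&K_1\cap K_2&&\text{for }W^{1,1},\\&\{(\xi_1+\xi_2,\xi):(\xi_1,\xi)\in K_1,\ (\xi_2,\xi)\in K_2\}&&\text{for }W^{0,1}.\end{aligned}$$
The posterior is uniform on the corresponding coset. Every cell is therefore again an erasure MAC, apart from output data that are irrelevant to its inputs. Counting cases gives the following recursion.

| | step $00$ | step $01$ |
|---|---|---|
| $a'$ | $a^2$ | $a(a+2b+2q)$ |
| $b'$ | $b(b+2a)$ | $b^2+q^2$ |
| $c'$ | $c(c+2a)$ | $c(2-c)+2ad$ |
| $d'$ | $d(2-d)+2(bc+bq+cq)$ | $d(d+2b+2q)$ |
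| $q'$ | $q(q+2a)$ | $2bq$ |

Step $11$ is step $00$ with the roles of $a$ and $d$ exchanged. Step $10$ is step $01$ with the roles of $b$ and $c$ exchanged.

Let $w_n$ be the vector of the cell $W^{s^n,t^n}$, where $(s,t)$ has law $\mu/J(W)$. Then $w_n$ is a Markov chain in which each step has probability $q'/(2q)$. Explicitly,
$$(\pi_{00},\pi_{01},\pi_{10},\pi_{11})=\bigl(a+\tfrac q2,\ b,\ c,\ d+\tfrac q2\bigr). \tag{9}$$
We use (9) to define the chain on the whole simplex, including the face $q=0$.

Steps $00$ and $11$ preserve the ordering of $b,c,q$. Step $01$ gives $q'\le b'$, and step $10$ gives $q'\le c'$. Hence the compact set
$$\mathcal K=\{w:q\le\max\{b,c\}\}$$
is invariant, and the chain lies in it from the first digit at which $s$ and $t$ differ.

### B. Decoupling of the senders

We show that inside $\mathcal K$ the cells approach a pair of independent erasure channels. Define
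$$\kappa=ad-bc,\qquad D=|\kappa|+16q,\qquad S=\sqrt{(a+b)(c+d)(a+c)(b+d)} .$$
When $q=0$, the ratio $D/S$ is the absolute correlation of the two erasure events, the quantity studied in [14]. Let $\mathcal R$ be the relatively open set $\{w:208D<S\}$.

**Lemma 8.** *For $w\in\mathcal R$, each of the four steps satisfies $D'/S'\le D/S-D/4$. In particular $\mathcal R$ is invariant, and $D\to0$ along every sequence of steps that starts in $\mathcal R$.*

*Proof.* By symmetry it suffices to treat steps $00$ and $01$. Put $u=a+b$. For step $00$ put $v=a+c$ and $z=a$, and for step $01$ put $v=b+d$ and $z=b$. Let
$$p=uv,\qquad\chi=\sqrt p\,(1-\sqrt p),\qquad\Delta=|\kappa|+q .$$

We first bound $S'$ from below. With $\bar u=1-q-u$ and $\bar v=1-q-v$, we have $S^2=u\bar uv\bar v$. The recursion gives
$$u'\ge u^2,\qquad\bar u'\ge\bar u(2-\bar u)\ge\bar u(1+u),$$
and the same inequalities hold for $v$. Since $(1+u)(1+v)\ge(1+\sqrt p)^2$ and $(1-u)(1-v)\le(1-\sqrt p)^2$, we obtain
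$$S'\ge(2p+\chi)S,\qquad0<S\le\chi. \tag{10}$$

Next we bound $D'$ from above. For step $00$, direct expansion gives
$$p=a-\kappa-aq,\qquad\kappa'=\kappa(a+p)+aq\bigl[2a(1-a-q)-\kappa\bigr].$$
For step $01$ it gives $p=b+\kappa-bq$ and
$$\kappa'=\kappa\bigl(2b+2q(1-c)+\kappa\bigr)+q\bigl[2b\bigl(c(1-c)+2ad\bigr)-qc(2-c)\bigr].$$
In both cases $|z-p|\le\Delta$, and so $z(1-z)\le p(1-p)+\Delta$. Using also $c(1-c)+2ad\le1-b$, we find in both cases that
$$|\kappa'|\le2p|\kappa|+2p(1-p)q+4\Delta^2,\qquad q'\le2pq+3\Delta^2 .$$
Now $p(1-p)\le2\chi$, $q\le D/16$ and $\Delta\le D\le\chi/208$. Therefore
$$D'\le2pD+4\chi q+52\Delta^2\le(2p+\chi/2)D .$$
Combining this with (10) and $2p+\chi\le2$ yields
$$D'/S'\le(D/S)(1-\chi/4)\le D/S-D/4 .$$
Summing along a sequence of steps shows that the values of $D$ are summable. ∎

It remains to show that the chain reaches $\mathcal R$. Let $\mathcal E$ be the compact set of vectors with $q=0$ and at most two nonzero entries.

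**Lemma 9.** *From every $w\in\mathcal K\setminus\mathcal E$, the chain enters $\mathcal R$ with positive probability.*

*Proof.* By symmetry assume $q\le b$. Steps $00$, $11$ and $01$ preserve this inequality, and it is trivial if $q=0$.

We first make $a,b,c,d$ all positive. If $q>0$, the steps $00,11,01$, taken in this order, do so, and each has positive probability. If $q=0$, at most one of the four entries vanishes. A vanishing $d$, $a$, $c$ or $b$ is made positive by step $00$, $11$, $01$ or $10$, respectively, and this step has positive probability. From then on the four entries stay positive, so every step has positive probability.

Next we repeat step $01$. Each repetition squares $b+q$ and gives $1-c'\le(1-c)^2$. Eventually $q\le b<c$, and hence
$$(a+q)^2<(a+b)(a+c)<1 .$$

Finally we repeat step $00$. Each repetition squares $a+q$, $a+b$ and $a+c$, and does not decrease $d$. Since
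$$D\le16(a+q)+(a+b)(a+c),\qquad S\ge d\sqrt{(a+b)(a+c)},$$
the ratio $D/S$ tends to zero. ∎

**Proposition 10.** *For $\mu$-almost every $(s,t)$ with $s\ne t$, we have $q_n\to0$ and $\kappa_n\to0$.*

*Proof.* We first show that the chain cannot remain near $\mathcal E$. Let $\Theta(w)$ be half the sum of the square roots of the sixteen two-step transition probabilities from $w$. Two steps with joint probability $\pi$ multiply $q$ by $4\pi$, so
$$\mathbb E\bigl[q_{n+2}^{-1/2}\,\big|\,w_n\bigr]=\Theta(w_n)\,q_n^{-1/2}. \tag{11}$$

Suppose $w\in\mathcal E$ has entries $z$ and $\bar z=1-z$. By the recursion, the only two-step probabilities that can be nonzero are
$$z^3,\qquad z(1-z^2),\qquad\bar z^3,\qquad\bar z(1-\bar z^2).$$
They sum to one and are never all equal, so $\Theta(w)<1$. By continuity and compactness, $\Theta\le\Theta_0<1$ on an open neighborhood $\mathcal O$ of $\mathcal E$.

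Since $q\le1$, equation (11) shows that, given $w_n$, the probability of staying in $\mathcal O$ from time $n$ to time $n+2k$ is at most $\Theta_0^kq_n^{-1/2}$. Under $\mu$ we have $q_n>0$ almost everywhere. Almost every trajectory with $s\neq t$ therefore visits the compact set $\mathcal K\setminus\mathcal O$ infinitely often.

The steps and their probabilities are continuous in $w$, and $\mathcal R$ is open. The probability of ever entering $\mathcal R$ is thus a lower semicontinuous function of the starting point. By Lemma 9 it has a positive minimum on $\mathcal K\setminus\mathcal O$. Lévy's zero-one law now shows that almost every trajectory with $s\ne t$ enters $\mathcal R$, and Lemma 8 applies. ∎

### C. Dimension and window length

The capacity of a single erasure channel evolves by $f_0(x)=x^2$ and $f_1(x)=2x-x^2$. Let $f_\sigma$ be the composition along a word, with the first digit applied first.

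For each $x$, the sequence $f_{s^n}(x)$ tends to $1$ with probability $x$ and to $0$ otherwise. By monotonicity, almost every $s$ has a threshold $\theta(s)$ such that the limit is $0$ below it and $1$ above it, and $\theta$ is uniform on $[0,1]$. The variables $\theta_k(s)=\theta(s_{k+1}s_{k+2}\cdots)$ form a stationary ergodic sequence with $\theta_{k+1}=f_{s_{k+1}}(\theta_k)$. Each $\theta_k$ is independent of $s^k$.

The following estimate is essentially that of [12]. We include a proof of the form we need.

**Lemma 11.** *For fixed $0<u<v<1$,*
$$\frac1r\ln\bigl(f_{s^r}^{-1}(v)-f_{s^r}^{-1}(u)\bigr)\to\tfrac12-\ln2\quad\text{in probability.}$$

*Proof.* Put $\zeta_m=\theta_m$ if $s_{m+1}=0$, and $\zeta_m=1-\theta_m$ otherwise. Then $\zeta_m^2$ is uniform on $[0,1]$, so $\mathbb E\ln(2\zeta_m)=\ln2-\frac12$.

Choose $\eta>0$ with $u,v\in[\eta,1-\eta]$. Let $u_m$, $v_m$ and $\mathcal I_m$ be the preimages of $u$, $v$ and $[\eta,1-\eta]$ under $f_{s_{m+1}^r}$. Outside an event of probability $2\eta$, every $\mathcal I_m$ contains $\theta_m$ as well as $u_m$ and $v_m$.

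Lemma 2, integrated over the capacity, gives $\mathbb E|\mathcal I_m|\le2^{-\alpha(r-m)}/\psi(\eta)$. Put $r'=r-\lceil\sqrt r\rceil$. With probability tending to one, $|\mathcal I_m|\le r^{-2}$ and $\zeta_m\ge1/r$ for all $m\le r'$.

The ratio $(v_{m+1}-u_{m+1})/(v_m-u_m)$ equals $u_m+v_m$ if $s_{m+1}=0$, and $2-u_m-v_m$ otherwise. On the events above it is $2\zeta_m(1+O(1/r))$ for $m\le r'$. It is always at most $2$, so $2^{r'-r}(v-u)\le v_{r'}-u_{r'}\le1$. Hence
$$\ln(v_0-u_0)=-\sum_{m<r'}\ln(2\zeta_m)+O(\sqrt r).$$
Apply the ergodic theorem, and let $\eta\to0$. ∎

We now come to the main result. Put $\gamma_*=2\ln2-1$.

**Theorem 12.** *Let $W$ be an erasure MAC with $q>0$. Up to a null set, $s\in A$ is free if and only if $\phi(s)\ne s$. Moreover, the following hold.*

*(a) For almost every free $s$, with $t=\phi(s)$,*
$$J_N\bigl(\iota(s^n),\iota(t^n)\bigr)=N^{1-\log e+o(1)} .$$
*Equivalently, $\mu([s^n]\times[t^n])=N^{-\log e+o(1)}$, so the free part of $\mu$ has dyadic local dimension $\log e$ almost everywhere.*

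*(b) Let the thresholds satisfy (4), and let $\epsilon>0$. Apart from $o(N)$ exceptions, every switching index has either $L_N(i)=0$ or*
$$N^{-\epsilon}\le\frac{L_N(i)}{N^{1-\gamma_*}\Lambda_N^{2\gamma_*}}\le N^{\epsilon}.$$
*The second alternative holds for $NP(A_{\rm free})+o(N)$ of them.*

*Proof.* For almost every $s$ with $\phi(s)\ne s$, Proposition 10 gives $m_{n,n}=q_n\to0$. By Proposition 5, almost every such $s$ is free. The converse holds by definition.

(a) Put $x_k=a_k+b_k$ and $y_k=a_k+c_k$. By (5), Theorem 3(b), and their counterparts for the second sender,
$$x_k\le\theta_k(s)\le x_k+q_k,\qquad y_k\le\theta_k(t)\le y_k+q_k. \tag{12}$$
Since $a_k-x_ky_k=\kappa_k+a_kq_k$, Proposition 10 and (12) show that the step distribution (9) at time $k$ differs by $o(1)$ from the product of $(\theta_k(s),1-\theta_k(s))$ and $(\theta_k(t),1-\theta_k(t))$. Its entropy in nats is therefore
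$$\mathsf h_k=h(\theta_k(s))+h(\theta_k(t))+o(1),$$
where $h(x)=-x\ln x-(1-x)\ln(1-x)$.

Both marginals of $\mu$ are absolutely continuous with respect to $P$. The ergodic theorem thus applies to each coordinate and gives
$$\frac1n\sum_{k<n}\mathsf h_k\to2\int_0^1h(x)\,dx=1 .$$

Let $\pi^{(k)}$ be the probability of the step actually taken at time $k$. The variables $\ln\pi^{(k)}+\mathsf h_k$ are martingale differences with bounded variance, so their averages tend to zero almost surely. Since $q_n=q_0\prod_{k<n}2\pi^{(k)}$, we conclude that
$$\frac1n\ln q_n\to\ln2-1. \tag{13}$$
This is (a).

(b) Fix $0<\gamma<1$, let $k=\gamma l+O(1)$, and write $f=f_{s_{k+1}^l}$. By (5),
$$m_{l,k}=f(x_k+q_k)-f(x_k).$$
We compare two lengths. By (13), $\frac1l\ln q_k\to-(1-\ln2)\gamma$ on the free set. By Lemma 11, for each fixed $\eta\in(0,1/2)$,
$$\frac1l\ln\bigl|f^{-1}([\eta,1-\eta])\bigr|\to-(\ln2-\tfrac12)(1-\gamma)$$
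in probability. The two limits coincide exactly when $\gamma=\gamma_*$.

Suppose $\gamma>\gamma_*$. For most free $s$, the interval $[x_k,x_k+q_k]$ is too short to contain $f^{-1}([\frac14,\frac34])$. Hence $m_{l,k}\le3/4$.

Suppose $\gamma<\gamma_*$, and fix $\eta$. Outside a set of measure $2\eta$, the interval $f^{-1}([\eta,1-\eta])$ contains $\theta_k(s)$, because $f(\theta_k)=\theta_l$ is uniform.

Since $\theta_k$ is uniform and independent of $s^k$, the points of a given cell at which $\theta_k$ lies within $\eta q_k$ of an end of $[x_k,x_k+q_k]$ have mass at most $2^{-k}\cdot2\eta q_k$, by (12). Summed over all cells, this is at most $2\eta$.

For most of the remaining free $s$, the interval $f^{-1}([\eta,1-\eta])$ is shorter than $\eta q_k$, and so it lies inside $[x_k,x_k+q_k]$. Then $m_{l,k}\ge1-2\eta$. Thus $m_{l,k}\to1$ in measure on $A_{\rm free}$.

Now apply both parts of Proposition 6 with $\gamma$ close to $\gamma_*$. For large $N$, the quantities $M_N(\gamma)$ and $M_N(\gamma_*)$ differ by a factor of at most $N^{|\gamma-\gamma_*|}$. This gives the stated bounds for most free $s$, and the counting follows as in Theorem 7. ∎

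For $\delta_N=2^{-N^\beta}$ with $0<\beta<1/2$, the window exponent is $1-(2\ln2-1)(1-2\beta)$. For inverse-polynomial $\delta_N$ it is $2-2\ln2$. The theorem also identifies $P(A_{\rm free})$ with the width of the dominant face that joint polarization loses on an erasure MAC.

### D. Presence of the two kinds of pairs

We can decide from the parameters which alternatives of Theorem 12 occur. The necessity of the second condition below is due to Nasser and Telatar [11], who also conjectured that it is sufficient.

**Proposition 13.** *For an erasure MAC with $q>0$, we have $P(A_{\rm free})>0$ if and only if $b+c>0$, and $P(A_{\rm lock})>0$ if and only if $q>\max\{b,c\}$.*

*Proof.* By (9), the first digits of $s$ and $t$ differ with probability $b+c$. If $b=c=0$, only steps $00$ and $11$ occur, and they preserve this condition. This proves the first claim.

If $w\in\mathcal K$, then $q_n\le1/2$ for all $n$, and Proposition 5 excludes locked pairs.

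Suppose instead that $q>b\ge c$, the other case being symmetric. For an erasure MAC the bound in Lemma 4 equals $q-b-c$. It therefore suffices to reach a cell with $b<q/2$ by steps $00$ and $11$.

Take step $00$ when $a\ge d$, and step $11$ otherwise. With $z=\max\{a,d\}$,
$$\frac{b'}{q'}=\frac bq\cdot\frac{b+2z}{q+2z}\le\frac bq\Bigl(1-\frac{q-b}2\Bigr).$$
Assume that $b_n/q_n\ge1/2$ for all $n$. Then $\sum_n(q_n-b_n)<\infty$. Since $q_n-b_n\ge q_n(1-b_0/q_0)$, the entries $q_n,b_n,c_n$ all tend to zero.

It follows that $z_n\ge\frac12-o(1)$ and $z_{n+1}=\max\{z_n^2,1-z_n^2\}+o(1)$. The minimum of $4z\max\{z^2,1-z^2\}$ on $[\frac12,1]$ is $\sqrt2$. Hence
$$q_{n+2}/q_n\ge4z_nz_{n+1}\ge\sqrt2-o(1),$$
which contradicts $q_n\to0$. ∎

For example, the binary adder channel has $a=q=1/2$, and almost all of its pairs are locked. For the channel that reveals one of $X$, $Y$ and $X\oplus Y$ with equal probability, almost all pairs are free.

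## VI. A channel with non-commuting outputs

Let the first sender choose a bit and the second choose one of two conjugate bases:
$$\rho_{x,y}=\tfrac12\bigl(\mathbb 1+(-1)^xO_y\bigr),$$
where $O_0$ and $O_1$ are the Pauli $Z$ and $X$ operators. Here $J(W)$ is the binary entropy of $\sin^2(\pi/8)$, which is approximately $0.601$.

**Corollary 14.** *For this channel, the conclusion of Theorem 12(a) holds on a set of free $s$ of measure $1/4$. For thresholds satisfying (4) and every $\epsilon>0$, at least $N/4-o(N)$ switching indices obey the two-sided window bound of Theorem 12(b).*

*Proof.* The cell $W^{0,1}$ has inputs $u=X_1\oplus X_2$ and $v=Y_2$, and its receiver knows $v_1=Y_1\oplus Y_2$. Its quantum output is
$$\tfrac14\bigl(\mathbb 1+(-1)^u\,O_{v_1\oplus v}\otimes O_v\bigr).$$
For either value of $v_1$, the two observables belonging to $v=0$ and $v=1$ commute, and their joint eigenspaces are one-dimensional. Measuring both loses no information.

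The observable labeled by $v$ returns $u$, and the other returns a uniform bit. Equal outcomes therefore reveal only $u$, while unequal outcomes reveal only $u\oplus v$. Each case has probability $1/2$, independently of the inputs. Thus the cell is the erasure MAC with $b=q=1/2$.

This cell has $\mu$-mass $1/4$, and almost all of it is free by Proposition 13. On the cell, $m_{l,k}$ for $W$ equals $m_{l-1,k-1}$ for the erasure MAC. The estimates in the proof of Theorem 12 apply, and Proposition 6 gives the window bounds. ∎

## VII. Conclusion

We have described how the individual bits of a two-user polar code respond to a change of the monotone chain rule. For every two-user binary-input cq-MAC, a single matching determines the limiting information sets of all scaled paths, and a typical transition either takes one bit or occupies a diverging window. For erasure MACs the gradual transitions have an explicit exponent, and they are carried by a measure of dimension $\log_2e$.

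Several questions remain open. For a general cq-MAC we have not shown that a locked pair must have equal indices. If this is true, the free part always equals the loss of joint polarization. The exact window exponent is unknown for general noisy channels, including the remaining cells of the example in Section VI. With three or more senders, as in the Han–Kobayashi scheme of [9], the partner of a bit is replaced by a threshold surface, whose shape we have not determined.
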